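\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\by}{\mathbf y}
\allowdisplaybreaks

\title{Tomography at the collective rate with shallow single-copy measurements and pre-shared entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a rank-$r$ state of $n$ qubits to trace-norm error $\epsilon$ takes $\Theta(dr/\epsilon^2)$ copies with collective measurements and $\Theta(dr^2/\epsilon^2)$ copies with single-copy measurements, where $d=2^n$. Shallow circuits have so far reached only the second rate. We show that they can reach the first if the measuring devices are entangled in advance. Each copy is measured separately, together with $\cO(n)$ pre-shared qubits, by one fixed circuit of depth $\cO(\log\log(d/\epsilon))$. For any constant $\gamma>0$, the protocol uses $\cO(dr/\epsilon^2+d^{5/3+\gamma}r/\epsilon^{4/3})$ copies. This is optimal among all measurements once $\epsilon\le d^{-1-3\gamma/2}$. At constant accuracy, it lowers the full-rank cost from $d^3$ to $d^{8/3+\gamma}$. We also prove that the optimal full-rank rate requires $n-\cO(1)$ shared qubits per copy, and that at constant accuracy it requires depth $\Omega(n)$, even with gates between copies and unlimited entangled ancillas.
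\end{abstract}

\section{Introduction}
A state of $n$ qubits is described by a density matrix $\rho$ of dimension $d=2^n$. Quantum state tomography (QST) recovers this matrix from measurements on $T$ copies, and the number $T$ is its sample complexity.

\begin{definition}[$(\epsilon,\delta)$-QST]
A protocol performs $(\epsilon,\delta)$-QST on a class of states if its output $\hat\rho$ obeys $\Pr(\|\hat\rho-\rho\|_\tr\ge\epsilon)\le\delta$ for every $\rho$ in the class.
\end{definition}

For states of rank at most $r$, unrestricted measurements need $\Theta(dr/\epsilon^2)$ copies~\cite{haah,ow,ssw}. Measuring one copy at a time raises this to $\Theta(dr^2/\epsilon^2)$, even with adaptivity~\cite{haah,krt,chlls,nz}. The gap is a factor $2^n$ at full rank, and closing it by batching takes joint measurements on order $r^2$ copies~\cite{nz,klmr}.

Cho and Kim~\cite{ck} asked how well shallow measurement circuits can do. They reached the single-copy rate in depth $\cO(\log n)$, up to a logarithm at low rank that Zhao later removed~\cite{zhao}. Ordinary single-copy circuits cannot improve on this at any depth.

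The single-copy lower bounds assume that the devices measuring different copies are not entangled with each other. Such entanglement can be prepared before any copy of $\rho$ exists. We ask whether it lets shallow circuits recover the missing factor $r$.

\begin{definition}[Assisted single-copy protocol]\label{def:model}
A \emph{source} prepares $T$ registers of $s$ qubits each, possibly with a classical record $\xi$, in a joint state independent of $\rho$. \emph{Station} $i$ receives register $i$ and copy $i$. It may add work qubits in $\ket0$, and it performs a measurement that is fixed in advance and has finitely many outcomes. The estimate is a function of $\xi$ and the outcomes.
\end{definition}

The stations do not communicate, and no two copies need to exist at the same time. Depth counts layers of two-qubit gates, with no restriction on connectivity. The preparation of the shared state is not counted.

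\subsection{Contributions}
Theorem~\ref{thm:upper} gives an assisted protocol with $s=\cO(n)$ whose stations have depth $\cO(\log n)$ and size $\mathrm{poly}(n)$ whenever $\epsilon\ge2^{-\mathrm{poly}(n)}$. At high accuracy it attains the collective rate at every rank, with no logarithmic loss. By comparison, the general method for localizing a joint measurement, port-based teleportation, consumes entanglement exponential in $n$ per copy~\cite{bk}.

Theorem~\ref{thm:lower} shows that, at full rank, $s=\Theta(n)$ is optimal and an exponentially small $\epsilon$ is necessary for shallow circuits to attain the collective rate. The full-rank picture is as follows, where $\widetilde\Omega$ hides powers of $n$ and the middle row takes $\epsilon\ge2^{-\mathrm{poly}(n)}$.

\begin{center}
\begin{tabular}{lcc}
\hline
Measurement & small constant $\epsilon$ & $\epsilon\le d^{-1-3\gamma/2}$\\
\hline
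Single-copy, any depth & $\Theta(d^3)$ & $\Theta(d^3/\epsilon^2)$\\
Assisted, depth $\cO(\log n)$ (this work) & $\widetilde\Omega(d^{5/2})$, $\cO(d^{8/3+\gamma})$ & $\Theta(d^2/\epsilon^2)$\\
Unrestricted & $\Theta(d^2)$ & $\Theta(d^2/\epsilon^2)$\\
\hline
\end{tabular}
\end{center}

The mechanism has a simple optical description. A station adds its copy, as one photon, to an array of modes, and measures a matrix that is quadratic in the quadratures. The photon shifts the mean of this matrix by $\rho$. Most of the noise comes from the vacuum, and the source can cancel it by weakly measuring the \emph{sum} of these matrices beforehand. That measurement leaves only a bounded number of photons at each station, so the array can be stored in $\cO(n)$ qubits and processed in low depth. Appendix~\ref{app:related} discusses earlier work and the origins of the techniques.

\section{Preliminaries}
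We write $\log$ for the base-2 logarithm, and $\|X\|_{(2r)}$ for the sum of the $\min(2r,d)$ largest singular values of $X$. Hermitian $d\times d$ matrices form a Euclidean space under $\Tr(XY)$. Its standard Gaussian $\Gamma$ satisfies $\E\|\Gamma\|_\op=\cO(\sqrt d)$, and $\|\Gamma\|_\op/\sqrt d\to2$ in probability~\cite{agz}. We use $\sqrt\rho$ for a purification of $\rho$, and omit identity tensor factors.

Let $g\le d$ be a power of two. Consider bosonic modes $a_{xj}$ and $b_{xj}$, indexed by a row $x\in[d]$ and a column $j\in[g]$. Let $\ket0$ be the vacuum and $\cF_N$ the space with at most $N$ photons. The operators $\hat Z_{xj}=a_{xj}+b_{xj}^\dagger$ and their adjoints all commute. For Hermitian $B$, put
\begin{equation}
\hat W_B=\sum_{x,x'}B_{x'x}\Big(\sum_j\hat Z_{xj}\hat Z_{x'j}^\dagger-g\,\delta_{xx'}\Big).
\end{equation}
We also need two operator-valued $d\times g$ matrices,
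\begin{equation}
A=\sum_{x,j}\ket x\!\bra j\otimes a_{xj},\qquad C=\sum_{x,j}\ket x\!\bra j\otimes b_{xj}^\dagger .
\end{equation}
The commutation relations give $AA^\dagger=g+J$, where $J=\sum_{x,x',j}\ket x\!\bra{x'}\otimes a^\dagger_{x'j}a_{xj}$. The operator $J$ is the sum, over the $a$-photons, of the swap between the copy and the row label of that photon. Hence $\|J\|_\op\le N$ on $\mathbb C^d\otimes\cF_N$. For $N\le g/2$, we define \emph{photon addition} as the isometry
\begin{equation}
V=A^\dagger(g+J)^{-1/2}:\ \mathbb C^d\otimes\cF_N\to\mathbb C^g\otimes\cF_{N+1}.
\end{equation}

\section{Shared state and measurement circuit}\label{sec:protocol}
Fix $\gamma\in(0,1/6]$. Constants in $\cO(\cdot)$ and $\lesssim$ depend only on $\gamma$. Set $\Lambda=d/\epsilon$, $k=\lceil22/\gamma\rceil$ and $\kappa=2k+5$. Let $g$ be the largest power of two not exceeding $\min\{d,\,d^{1/3-\gamma}\epsilon^{-2/3}\}$, and let
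\begin{equation}\label{eq:param}
T=\Big\lceil\frac{rd^2}{g\epsilon^2}\Big\rceil,\qquad\sigma=\frac{g\epsilon}{d^{3/2}}.
\end{equation}
We assume $g\ge2\kappa$. This can be arranged by padding $\rho$ with a constant number of qubits in $\ket0$ and tracing them out of the estimate.

A station cannot output $dg$ quadratures. Instead it outputs a short seed $y\in\{0,1\}^\ell$ from which they are computed. Let $\cH$ be the $\ell$-qubit seed space and $\Omega\in\cH$ the uniform superposition. Functions of $y$ act on $\cH$ by multiplication. Let $L$ be the least power of two with $L\ge\Lambda^{4k+20}$.

\begin{lemma}[Readout]\label{lem:readout}
There are $\ell=\mathrm{polylog}(\Lambda)$, a function $Z:\{0,1\}^\ell\to\mathbb C^{d\times g}$, and an isometry $\iota:\cF_\kappa\to\cH$ with $\iota\ket0=\Omega$, such that
\[
\|p(Z)\,\iota v-\iota\,p(\hat Z)v\|\lesssim L^{-1/2}\|v\|
\]
for every product $p$ of $q\le\kappa$ entries or conjugate entries, and every $v\in\cF_{\kappa-q}$.
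\end{lemma}

The proof is in Appendix~\ref{app:readout}. Write $W(y)=Z(y)Z(y)^\dagger-gI$ and $W_B=\Tr(BW)$. Let $w$ be the square root of the density of $\sigma\Gamma$. Its unitary Fourier transform $\hat w$ is the square root of the density of $\Gamma/(2\sigma)$. The protocol has three steps.

\begin{enumerate}
\item \emph{Source.} Prepare $\Omega^{\otimes T}$. Weakly measure $S=\sum_iW(y_i)$ with the Kraus operators $\hat w(S-\xi)$, and record the Hermitian matrix $\xi$. Test whether each register lies in $\iota\cF_{2k+2}$. If all do, apply $\iota^\dagger$ to each and distribute the resulting registers $\cF_{2k+2}$. Otherwise the protocol outputs $I/d$.
\item \emph{Stations.} Apply $V$ to the copy and the register, apply $\iota$, and measure the seed $y_i$.
\item \emph{Estimator.} Form $Y=\sum_iW(y_i)-\xi$. Keep the $r$ eigenvalues of $Y/T$ of largest modulus, and output a density matrix closest in trace norm to the result.
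\end{enumerate}

\section{Sample complexity analyses}
\begin{theorem}[Upper bound]\label{thm:upper}
Fix $\gamma\in(0,1/6]$. For all $n$, $r\le d$ and $\epsilon,\delta\in(0,1/2)$, an assisted single-copy protocol with $s=\cO(n)$ performs $(\epsilon,\delta)$-QST on states of rank at most $r$ with
\[
T=\cO\!\left(\Big(\frac{dr}{\epsilon^2}+\frac{d^{5/3+\gamma}\,r}{\epsilon^{4/3}}\Big)\log\frac1\delta\right).
\]
All stations run the same circuit, which has depth $\cO(\log\log(d/\epsilon))$ and size $\mathrm{polylog}(d/\epsilon)$. The classical runtime is polynomial in $d/\epsilon$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}[Proof sketch]
The shared state is a Gaussian superposition of product states indexed by a Hermitian matrix $K$. As a result, the amplitude of $Y$ is the Fourier transform of $w(K)u(K)^{\otimes T}$, where $u(K)$ describes one station. A Stein-type argument then bounds the error by the noise $\Gamma/(2\sigma T)$ of the source measurement, plus terms involving first derivatives of $u$.

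These derivatives are governed by the commutator
\[
[\hat W_B,V]=VB+\cO(g^{-1/2})\|B\|_\Fr .
\]
The first term carries the signal $\Tr(B\rho)$. The second adds variance $\cO(1/g)$ per matrix entry, whereas the uncancelled vacuum would add $g$. The resulting trace-norm error is $\cO(\sqrt{rd^2/(gT)})$, which is the collective rate when $g=d$.

The mean photon number at a station is of order $g^3\epsilon^2/d$. Keeping it polynomially small limits $g$, and this produces the second term in $T$. The full proof is in Appendices~\ref{app:photon}--\ref{app:upper} and~\ref{app:depth}.
\end{proof}

The first term dominates when $\epsilon\le d^{-1-3\gamma/2}$. For constant $\delta$, it matches the lower bound for arbitrary measurements~\cite{ssw}. More generally, the protocol beats every ordinary single-copy protocol once $r\gg1+d^\gamma(d\epsilon)^{2/3}$. At full rank this includes constant accuracy.

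The next theorem limits how far these resources can be reduced.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n$ be sufficiently large and $\epsilon\le10^{-6}$. Consider $(\epsilon,1/3)$-QST on all $n$-qubit states.
\begin{enumerate}
\item[(a)] Every assisted single-copy protocol has
\[
T=\Omega\Big(\frac{d^3}{2^s\epsilon^2}\Big)\qquad\text{and}\qquad T=\Omega\Big(\frac{d^{5/2}}{\epsilon\sqrt{n+s}}\Big).
\]
\item[(b)] Suppose a unitary circuit of depth $D$ acts on all $T$ copies and on any number of ancillas, in any state independent of $\rho$, and is followed by a computational-basis measurement. Then $T=\Omega\big(d^{5/2}/(\epsilon\sqrt{n2^D})\big)$.
\end{enumerate}
In particular, $T=\cO(d^2/\epsilon^2)$ requires $s\ge n-\cO(1)$ in (a), and $D\ge\log(d\epsilon^2/n)-\cO(1)$ in (b).
\end{theorem}

\begin{proof}[Proof sketch]
We draw $\rho$ from a Gaussian prior near $I/d$. For the first bound, we dominate the information in the outcomes by a sum of one-station terms. Each term exceeds the usual single-copy bound by at most a factor $2^s$.

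For the other bounds, integration by parts writes the progress of the posterior mean as a sum of its responses to the individual copies. A copy can act only through its own station or light cone, which contributes at most $n+s$ or $n2^D$ bits. After adding Gaussian side information, this information bound controls the response. Details are in Appendix~\ref{app:lower}.
\end{proof}

\section{Discussion}
At high accuracy, the advantage of collective tomography does not require the copies to be stored, to interact, or to pass through a deep circuit. Everything that couples different stations can be done before the experiment begins, at a cost of $\Theta(n)$ qubits per copy at full rank.

The result is asymptotic. Our source is not shallow, its registers must stay coherent until they are used, and the analysis assumes noiseless operations. The constants are large. Unlike the circuits of Ref.~\cite{ck}, our stations use work qubits, non-Clifford gates and long-range gates.

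Three questions remain open. First, the full-rank exponent at constant accuracy lies between $5/2$ and $8/3$. Correspondingly, the collective rate becomes accessible somewhere between $\epsilon\approx d^{-1/2}$ and $\epsilon\approx d^{-1}$. Second, our lower bounds concern full rank, and the second term of Theorem~\ref{thm:upper} may be improvable for small $r$. Third, we do not know whether shallow circuits with unentangled ancillas can reach the collective rate at high accuracy.

\appendix
\section{Related work}\label{app:related}
\paragraph{Shallow single-copy measurements.}
Two layers of random Clifford blocks give $\cO(dr^2\log d/\epsilon^2)$ copies~\cite{ck}. Different estimators remove the logarithm~\cite{zhao} or reduce the number of settings~\cite{cok}. All these protocols are subject to the $\Omega(dr^2/\epsilon^2)$ bound.

\paragraph{$t$-copy measurements.}
With joint measurements on $t$ copies and only classical information passed between batches, the optimal rate is $\Theta\big(dr\epsilon^{-2}\max\{1,r/\sqrt t\}\big)$~\cite{nz}; see also~\cite{klmr,cll}. Our protocol lies outside this model, because the shared state correlates all stations. These bounds also do not imply Theorem~\ref{thm:lower}(b), since a shallow circuit can connect all $T$ copies.

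\paragraph{Measurements with shared entanglement.}
Enough entanglement allows any joint measurement to be replaced by local ones~\cite{bk,vaidman}. The content of Theorem~\ref{thm:upper} is therefore the size of the registers and circuits. Wada and Yoshioka distribute a ground-state tomography protocol over separate devices using $\widetilde\cO(d^2)$ shared GHZ states~\cite{wy}. Doosti, Sweke and Wadhwa use $n$ Bell pairs between two nodes to test purity~\cite{dsw}.

\paragraph{Techniques.}
The source performs measurement-induced squeezing~\cite{kbm}, used as in distributed sensing~\cite{zzs}. Its Gaussian pointer plays the role of the meter in the Arthurs--Kelly joint measurement~\cite{ak}. Photon addition attaches a maximally entangled label, symmetrizes and normalizes. In this it resembles random purification~\cite{twz,pstw}, and a related Gaussian joint measurement appears in Ref.~\cite{nz}. The readout follows the principle that limited independence suffices for quantum states of low Fourier degree~\cite{zhandry}. Lemma~\ref{lem:pointer} uses the generator form of Stein's method~\cite{barbour}. The lower bounds use a Belavkin--Staszewski-type comparison of relative entropies~\cite{hp} and perturbation by side information~\cite{montanari}.

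\section{Photon addition}\label{app:photon}
\begin{lemma}\label{lem:photon}
Let $B$ be Hermitian with $\|B\|_\Fr=1$. Then $\|\hat W_B\|_\op\lesssim\sqrt g$ on $\cF_\kappa$. For $\phi\in\cF_{2k}$, put
\[
v=\sqrt\rho\otimes\phi,\qquad\nu=\|\phi\|\,\|\phi-\ket0\|,\qquad X_\phi=g^{-1}\bra\phi CA^\dagger\ket\phi\in\mathbb C^{d\times d}.
\]
Then $\|X_\phi\|_\Fr\lesssim g^{-1/2}\nu$, and
\begin{align}
\|[\hat W_B,V]v\|&\lesssim\big(\sqrt{\Tr(\rho B^2)}+g^{-1/2}\big)\|\phi\|,\label{eq:noise}\\
\langle Vv,[\hat W_B,V]v\rangle&=\|\phi\|^2\Tr(B\rho)+\operatorname{Re}\Tr(BX_\phi\rho)+\cO(g^{-3/2}\nu).\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
All operator norms are taken on spaces with $\cO(1)$ photons. Normal ordering gives $\hat W_B=N_B+N_B'+R_B+R_B^\dagger$, where
\[
N_B=\sum B_{x'x}a^\dagger_{x'j}a_{xj},\qquad N'_B=\sum B_{x'x}b^\dagger_{xj}b_{x'j},\qquad R_B=\sum B_{x'x}a^\dagger_{x'j}b^\dagger_{xj}.
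\]
The first two are one-body operators of norm $\cO(1)$. The third creates a pair with wavefunction $B\otimes I_g$, so $\|R_B\|_\op\lesssim\sqrt g\,\|B\|_\Fr$, even for non-Hermitian $B$. This bounds $\hat W_B$. Moreover, $\Tr(BX_\phi)=\bra\phi R_B\ket\phi/g$ for all complex $B$, and $R_B\phi$ is orthogonal to the vacuum. This bounds $\|X_\phi\|_\Fr$.

The commutation relations give
\[
N_BA^\dagger=A^\dagger(B+N_B),\qquad[R_B,A^\dagger]=0,\qquad[A,R_B]=BC.
\]
The first identity and its adjoint show that $B+N_B$ commutes with $AA^\dagger$. Hence $[N_B,V]=VB$. Also $[N_B',V]=0$. With $G=(g+J)^{-1/2}$, we obtain
\begin{equation}\label{eq:comm}
[\hat W_B,V]=VB+A^\dagger[R_B,G]+A^\dagger[R_B^\dagger,G]+(BC)^\dagger G.
\end{equation}
Normal ordering writes $(BC)^\dagger BC$ as $\|B\|_\Fr^2$ plus one term of norm at most $\|B\|_\op^2$ for each $b$-photon. Thus $\|BC\|_\op\lesssim1$. Since $\|A^\dagger\|_\op\lesssim\sqrt g$, the commutator $[J,R_B]=BCA^\dagger$ has norm $\cO(\sqrt g)$.

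Now expand $G^{\pm1}=g^{\mp1/2}(1+J/g)^{\mp1/2}$ in binomial series. Using $\|[J^q,R_B]\|_\op\le q\kappa^{q-1}\|[J,R_B]\|_\op$ and $\kappa\le g/2$, we find
\begin{equation}\label{eq:series}
\|[R_B,G]\|_\op\lesssim g^{-1},\qquad[G^{-1},R_B]\,G=\frac{BCA^\dagger}{2g}+S_B,\qquad\|S_B\|_\op\lesssim g^{-3/2}.
\end{equation}
The last three terms in Eq.~\eqref{eq:comm} therefore have norm $\cO(g^{-1/2})$, which proves Eq.~\eqref{eq:noise}.

For the mean, note that $V^\dagger R_BV=GAA^\dagger R_BG=G^{-1}R_BG$. Hence
\[
\langle Vv,[\hat W_B,V]v\rangle=\langle v,Bv\rangle+2\operatorname{Re}\langle v,[G^{-1},R_B]Gv\rangle .
\]
Insert Eq.~\eqref{eq:series}. The operator $S_B$ raises the photon number by two, so $|\langle v,S_Bv\rangle|\lesssim g^{-3/2}\nu$. This proves Eq.~\eqref{eq:mean}.
\end{proof}

\section{Readout from a short seed}\label{app:readout}
We prove Lemma~\ref{lem:readout}. Introduce labels $\mu=(x,j,l)$ with $l\in\{0,1\}^{\log L}$. Each label has $\cO(\log\Lambda)$ bits. Let $h(\mu)\in\mathbb F_2^\ell$ list all monomials of degree at most $2\kappa$ in these bits, so that $\ell=\mathrm{polylog}(\Lambda)$.

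Among any $2\kappa$ distinct labels, a product of at most $2\kappa-1$ affine functions equals one on a chosen label and zero on the rest. Their vectors $h(\mu)$ are therefore linearly independent. Put $e_\mu(y)=(-1)^{y\cdot h(\mu)}$. It follows that the vectors $\prod_{\mu\in U}e_\mu\,\Omega$, over sets $U$ of at most $\kappa$ labels, are orthonormal. With $l_1$ the first bit of $l$, define
\begin{equation}\label{eq:Z}
Z_{xj}(y)=L^{-1/2}\sum_l\mathrm i^{\,l_1}e_{(x,j,l)}(y).
\end{equation}

Take a bosonic mode $c_\mu$ for each label, and identify
\begin{equation}\label{eq:embed}
a_{xj}=L^{-1/2}\sum_l\mathrm i^{\,l_1}c_{(x,j,l)},\qquad b_{xj}^\dagger=L^{-1/2}\sum_l\mathrm i^{\,l_1}c^\dagger_{(x,j,l)}.
\end{equation}
These modes are orthonormal because $\sum_l(-1)^{l_1}=0$. Thus $\cF_\kappa$ is a subspace of the Fock space of the $c_\mu$. Let $P$ project onto states in which no $c_\mu$ holds more than one photon. For $v\in\cF_\kappa$, the last $\log L-1$ bits of each photon's label are in the uniform superposition. A union bound over pairs of photons gives
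\begin{equation}\label{eq:collision}
\|(1-P)v\|^2\lesssim\|v\|^2/L .
\end{equation}

On states of at most $\kappa$ $c$-photons, let $\iota_0$ send $\prod_{\mu\in U}c_\mu^\dagger\ket0$ to $\prod_{\mu\in U}e_\mu\,\Omega$, and let it vanish on the kernel of $P$. Then $\iota_0^\dagger\iota_0=P$. Multiplication by $e_\mu$ toggles the membership of $\mu$ in $U$. So, on at most $\kappa-1$ photons, $e_\mu\iota_0=\iota_0(c_\mu+c_\mu^\dagger)P$, and hence
\[
Z_{xj}\,\iota_0=\iota_0\hat Z_{xj}P,\qquad\overline{Z}_{xj}\,\iota_0=\iota_0\hat Z_{xj}^\dagger P .
\]
Use these identities to move $p(Z)$ through $\iota_0$, and then remove the factors $P$ one at a time from the right. Each removal costs $\cO(L^{-1/2})$ by Eq.~\eqref{eq:collision}, because the vector to its right lies in $\cF_\kappa$ and the operators to its left have norm $\cO(1)$. This proves the claimed estimate for $\iota_0$.

Finally, the compression $P'$ of $P$ to $\cF_\kappa$ preserves photon number, fixes the vacuum, and equals $1+\cO(1/L)$. The isometry $\iota=\iota_0P'^{-1/2}$ therefore has the required properties.\qed

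\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We show that the protocol of Section~\ref{sec:protocol} has expected error $\cO(\epsilon)$. The circuits are constructed in Appendix~\ref{app:depth}.

Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_x$, and define
\[
\omega_{xx'}=\lambda_x+\lambda_{x'}+\frac1r,\qquad\|X\|_\omega^2=\sum_{x,x'}\frac{|X_{xx'}|^2}{\omega_{xx'}}.
\]
If $B$ is Hermitian with $\|B\|_\op\le1$ and rank at most $2r$, then $\sum\omega_{xx'}|B_{xx'}|^2\le4$. By Cauchy--Schwarz, every Hermitian $X$ satisfies
\begin{equation}\label{eq:kyfan}
\|X\|_{(2r)}\le2\|X\|_\omega .
\end{equation}
Let $\{B_\alpha\}$ be the orthonormal Hermitian basis formed by the diagonal, symmetric and antisymmetric matrix units. Write $X_\alpha=\Tr(B_\alpha X)$, and let $\omega_\alpha$ be the corresponding weight. Then $\|X\|_\omega^2=\sum_\alpha X_\alpha^2/\omega_\alpha$, and
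\begin{equation}\label{eq:sums}
\sum_\alpha\frac{\Tr(\rho B_\alpha^2)}{\omega_\alpha}\le rd,\qquad\sum_\alpha\frac1{\omega_\alpha}\le rd^2 .
\end{equation}
Indeed, the first sum has at most $2rd$ nonzero terms, each at most $1/2$.

Below, $K$ is distributed as $\sigma\Gamma$, and Fourier transforms use the kernel $e^{-\mathrm i\Tr(KX)}$.

\begin{lemma}\label{lem:pointer}
Let $F(K)$ be a smooth family of unit vectors in a finite-dimensional Hilbert space, with each derivative bounded. If $X$ has density $\|\widehat{wF}(X)\|^2$, then
\[
\E\|X\|_{(2r)}\le\frac{\E\|\Gamma\|_{(2r)}}{2\sigma}+2\Big(\sum_\alpha\frac{\E_K\|\partial_\alpha F(K)\|^2}{\omega_\alpha}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\Phi=\widehat{wF}$, $p=\|\Phi\|^2$ and $\Xi_\alpha=-\mathrm i\,\widehat{w\,\partial_\alpha F}$. These are Schwartz functions. From $\partial_\alpha w=-K_\alpha w/(2\sigma^2)$ we get $X_\alpha\Phi+\partial_\alpha\Phi/(2\sigma^2)=\Xi_\alpha$. Taking the real inner product with $\Phi$ gives
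\[
X_\alpha p+\frac{\partial_\alpha p}{4\sigma^2}=\operatorname{Re}\langle\Phi,\Xi_\alpha\rangle=:\mathcal J_\alpha .
\]
Let $H_\tau(X)=\E_\Gamma\|e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,\Gamma/(2\sigma)\|_{(2r)}$. For $\tau>0$ this function is smooth and solves the Ornstein--Uhlenbeck equation $\partial_\tau H_\tau=\nabla^2H_\tau/(4\sigma^2)-X\cdot\nabla H_\tau$. It is also $e^{-\tau}$-Lipschitz for $\|\cdot\|_{(2r)}$. Integration by parts gives
\[
-\frac{\mathrm d}{\mathrm d\tau}\int pH_\tau=\int\nabla H_\tau\cdot\mathcal J\le e^{-\tau}\int\|\mathcal J\|_{(2r)} .
\]
Integrate over $\tau\in(0,\infty)$. By Eq.~\eqref{eq:kyfan}, $\|\mathcal J\|_{(2r)}\le2\|\Phi\|(\sum_\alpha\|\Xi_\alpha\|^2/\omega_\alpha)^{1/2}$. Cauchy--Schwarz and Plancherel's theorem finish the proof.
\end{proof}

\paragraph{The law of $Y$.}
Let $\Pi$ project $\cH$ onto $\iota\cF_{2k+2}$. For the analysis, continue the protocol after a failed test by measuring the offending seed register directly. The test and the station together then apply the isometry
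\[
\widetilde V=\iota V\iota^\dagger\Pi\oplus(1-\Pi):\ \mathbb C^d\otimes\cH\to(\mathbb C^g\oplus\mathbb C^d)\otimes\cH .
\]
This agrees with the actual protocol on the event that all tests pass. Define
\[
\chi_K=e^{-\mathrm iW_K}\Omega,\qquad u(K)=e^{\mathrm iW_K}\widetilde V(\sqrt\rho\otimes\chi_K).
\]
The unnormalized state after the weak measurement is
\begin{equation}\label{eq:source}
\hat w(S-\xi)\,\Omega^{\otimes T}=(2\pi)^{-d^2/2}\int w(K)\,e^{\mathrm i\Tr(K\xi)}\chi_K^{\otimes T}\,\mathrm dK .
\end{equation}
Attach the copies and apply $\widetilde V^{\otimes T}$. For each tuple of final seeds, substitute $\xi=\sum_iW(y_i)-Y$. This shows that $Y$ has density $\|\widehat{w\,u^{\otimes T}}\|^2$. Lemma~\ref{lem:pointer} therefore applies to $X=Y-T\rho$, with $F(K)=e^{-\mathrm iT\Tr(K\rho)}u(K)^{\otimes T}$.

The derivative of $u$ in direction $B$ is
\begin{equation}\label{eq:du}
\partial_Bu=\mathrm i\,e^{\mathrm iW_K}[W_B,\widetilde V](\sqrt\rho\otimes\chi_K).
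\end{equation}
Since $u$ is a unit vector, $\Tr(BM(K))=-\mathrm i\langle u,\partial_Bu\rangle$ defines a Hermitian matrix $M(K)$. Split $\partial_\alpha u$ into parts parallel and orthogonal to $u$. The orthogonal parts at different stations give mutually orthogonal vectors, so
\begin{equation}\label{eq:split}
\|\partial_\alpha F\|^2\le T^2(M(K)-\rho)_\alpha^2+T\|\partial_\alpha u\|^2 .
\end{equation}

\paragraph{Reduction to few photons.}
Put $t=\sqrt g\,\|K\|_\Fr$. By Eq.~\eqref{eq:param},
\[
\eta:=\E t^2=\frac{g^3\epsilon^2}{d}\le\min\{d^{-3\gamma},d^2\epsilon^2\}\le(d^{-3\gamma})^{1-\gamma/4}(d^2\epsilon^2)^{\gamma/4}\le\Lambda^{-\gamma/2}.
\]
Gaussian moments give $\E t^{q}\lesssim\eta^{q/2}$ for each fixed $q$. In bounds at fixed $K$, we now let $\lesssim$ and $\cO(\cdot)$ also hide a fixed power of $1+t$. These powers change the expectations below only by constants.

Define
\[
\phi_K=\sum_{q=0}^k\frac{(-\mathrm i\hat W_K)^q}{q!}\ket0\in\cF_{2k},\qquad f=\chi_K-\iota\phi_K .
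\]
Then $\|\phi_K-\ket0\|\lesssim t$. Let $\|B\|_\Fr=1$. The function $W_B$ is a quadratic polynomial in the entries of $Z$ and $\overline Z$, whose coefficients have total modulus at most $2dg\le2\Lambda^2$. By Lemma~\ref{lem:readout}, moving up to $k+2$ such factors through $\iota$ costs $\cO(\Lambda^{2k+4}L^{-1/2})=\cO(\Lambda^{-6})$, as long as the photon number stays at most $\kappa$. In particular, $\|W_B\iota\|_\op\lesssim\sqrt g$ on $\cF_{2k+3}$.

The Taylor remainder of $e^{-\mathrm iW_K}$ is at most $|W_K|^{k+1}$ at each seed. Applying the preceding estimate to the Taylor polynomial, to $W_K^{k+1}\Omega$ and to $W_BW_K^{k+1}\Omega$ gives
\[
\sqrt g\,\|f\|+\|W_Bf\|\lesssim\zeta:=\sqrt g\,t^{k+1}+\Lambda^{-5}.
\]
Our choice of $k$ ensures $\E\zeta^2\lesssim d\eta^{k+1}+\Lambda^{-10}\lesssim\Lambda^{-10}$.

The definition of $\widetilde V$ and the bound on $W_B\iota$ imply
\[
\|[W_B,\widetilde V](\sqrt\rho\otimes f)\|\lesssim\sqrt g\,\|f\|+\|W_Bf\|.
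\]
Also, $\widetilde V\iota=\iota V$ on $\mathbb C^d\otimes\cF_{2k+2}$. With $v=\sqrt\rho\otimes\phi_K$, it follows that
\[
\widetilde V(\sqrt\rho\otimes\chi_K)=\iota Vv+\cO(\zeta),\qquad[W_B,\widetilde V](\sqrt\rho\otimes\chi_K)=\iota[\hat W_B,V]v+\cO(\zeta).
\]
We can now apply Lemma~\ref{lem:photon} to Eq.~\eqref{eq:du}, with $\|\phi_K\|=1+\cO(\zeta)$ and $\nu\lesssim t$. Writing $X_K=X_{\phi_K}$, we obtain
\begin{align}
\|\partial_\alpha u\|^2&\lesssim\Tr(\rho B_\alpha^2)+g^{-1}+\zeta^2,\label{eq:key1}\\
\big\|M(K)-\rho-\tfrac12(X_K\rho+\rho X_K^\dagger)\big\|_\Fr&\lesssim\|K\|_\Fr/g+\zeta,\qquad\|X_K\|_\Fr\lesssim\|K\|_\Fr .\label{eq:key2}
\end{align}

\paragraph{Summing the errors.}
By Eqs.~\eqref{eq:sums} and~\eqref{eq:key1}, and since $g\le d$,
\[
\frac1T\sum_\alpha\frac{\E\|\partial_\alpha u\|^2}{\omega_\alpha}\lesssim\frac{rd^2}{gT}\le\epsilon^2 .
\]
For $U\in\mathrm U(d)$, the change of modes $A\mapsto UA$, $C\mapsto UC$ is implemented by a unitary that fixes the vacuum. Hence $X_{UKU^\dagger}=UX_KU^\dagger$, and $\E X_K^\dagger X_K$ is a multiple of the identity. Therefore
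\[
\E\|X_K\rho\|_\omega^2\le\E\Tr(\rho X_K^\dagger X_K)=\frac{\E\|X_K\|_\Fr^2}{d}\lesssim\sigma^2d\le\epsilon^2 .
\]
Since $\|\cdot\|_\omega^2\le r\|\cdot\|_\Fr^2$, Eq.~\eqref{eq:key2} gives
\[
\E\|M(K)-\rho\|_\omega^2\lesssim\epsilon^2+\frac{rd^2\sigma^2}{g^2}+r\Lambda^{-10}\lesssim\epsilon^2 .
\]
The source noise contributes $\E\|\Gamma\|_{(2r)}/(\sigma T)\lesssim r\sqrt d/(\sigma T)\le\epsilon$. Lemma~\ref{lem:pointer} and Eq.~\eqref{eq:split} thus yield
\[
\E\|Y/T-\rho\|_{(2r)}\lesssim\epsilon .
\]

\paragraph{Reconstruction.}
By the Eckart--Young--Mirsky theorem, the truncation $Y_r$ of $Y/T$ is a best rank-$r$ approximation in every unitarily invariant norm. Hence
\[
\|Y_r-\rho\|_\tr=\|Y_r-\rho\|_{(2r)}\le2\|Y/T-\rho\|_{(2r)}.
\]
Passing to a closest density matrix costs at most another factor of two.

By Eq.~\eqref{eq:source} and Plancherel's theorem, the source state averaged over $\xi$ is $\E_K(\ket{\chi_K}\!\bra{\chi_K})^{\otimes T}$. Since $T\le2\Lambda^3$, some test fails with probability at most $T\,\E\|f\|^2\lesssim\epsilon$. The circuits of Appendix~\ref{app:depth} change the outcome distribution by $\cO(TL^{-1/2})=\cO(\epsilon)$ in total variation. The error never exceeds $2$, so the actual protocol has $\E\|\hat\rho-\rho\|_\tr\lesssim\epsilon$.

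After rescaling $\epsilon$ by a constant, Markov's inequality gives error below $\epsilon/3$ with probability at least $3/4$. Repeat the protocol $\cO(\log(1/\delta))$ times independently, and return an estimate within $2\epsilon/3$ of more than half of all the estimates. By a Chernoff bound, such an estimate exists and has error below $\epsilon$ with probability at least $1-\delta$. Substituting $g$ into Eq.~\eqref{eq:param} gives the stated $T$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Notation in this appendix is local, and information is measured in nats. We write $\by$ for the list of all outcomes.

\paragraph{The prior.}
Let $m=d^2-1$ and $\beta=10^5\epsilon/d$. Draw $\theta\sim N(0,\beta^2I_m)$, indexed by the nonidentity Pauli operators, and put $\Delta(\theta)=\sum_P\theta_PP$. This matrix is distributed as $\beta\sqrt d$ times the traceless part of $\Gamma$. Hence the convex set $\mathcal C=\{\theta:\|\Delta(\theta)\|_\op\le3\beta d\}$ has probability $1-o(1)$. Let $\theta^*$ be the Euclidean projection of $\theta$ onto $\mathcal C$, and set
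\[
\rho_\theta=\frac{I+\Delta(\theta^*)}{d}\succeq\frac{I}{2d}.
\]
By averaging, we may fix the classical record and any other randomness while keeping success probability at least $2/3$ under this prior.

We first show that success implies
\begin{equation}\label{eq:progress}
\E\big|\E[\theta\mid\by]\big|^2\ge m\beta^2/16 .
\end{equation}
Choose $\tilde\theta\in\mathcal C$ with $\|\rho_{\tilde\theta}-\hat\rho\|_\tr<\epsilon$ when possible. Let $e=\tilde\theta/|\tilde\theta|$, or any unit vector if this is undefined. If the protocol succeeds and $\theta\in\mathcal C$, then
\[
|\tilde\theta-\theta|^2\le d^{-1}\|\Delta(\tilde\theta-\theta)\|_\op\|\Delta(\tilde\theta-\theta)\|_\tr\le12\beta d\epsilon\le(0.011\beta d)^2,
\]
and so $\langle\theta,e\rangle\ge|\theta|-0.022\beta d$. Otherwise $\langle\theta,e\rangle\ge-|\theta|$. Since $\E\big||\theta|-\beta\sqrt m\big|\le\beta$, we get $\E\langle\theta,e\rangle\ge\beta\sqrt m/4$ for large $n$. As $e$ is a function of $\by$, Eq.~\eqref{eq:progress} follows.

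\paragraph{The bound $d^3/(2^s\epsilon^2)$.}
A Gaussian maximizes entropy at fixed variance, so Eq.~\eqref{eq:progress} gives $I(\theta;\by)\ge\frac m2\ln\frac{16}{15}\ge m/32$.

Refine each station's measurement to rank-one elements, which can only increase this information. Reshape the corresponding vectors into $d\times2^s$ matrices $H_y$, suppressing the station index. Completeness gives $\sum_yH_y^\dagger XH_y=\Tr(X)I$. Put $M_y=H_y^\dagger\rho_\theta H_y$ and $M_y^0=H_y^\dagger H_y/d$. These two matrices have the same support, on which all inverses are taken. If $\tau$ is the transpose of the shared state, then $p_\theta(\by)=\Tr(\tau M)$, where $M=\bigotimes_iM_{y_i}$.

Let $\varphi=M^{1/2}\tau M^{1/2}/p_\theta(\by)$, which is a state, and let $R_i=M_{y_i}^{-1/2}M^0_{y_i}M_{y_i}^{-1/2}$. Then $p_0(\by)/p_\theta(\by)=\Tr(\varphi\bigotimes_iR_i)$. Jensen's inequality gives
\[
\ln\frac{p_\theta(\by)}{p_0(\by)}\le-\sum_i\Tr(\varphi\ln R_i)\le\sum_i\Tr\big(\varphi(R_i^{-1}-I)\big).
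\]
Multiply by $p_\theta(\by)$ and sum over $\by$. With $\tau_i$ the marginals of $\tau$ and $\Delta=\Delta(\theta^*)$, we obtain
\[
\mathrm{KL}(p_\theta\|p_0)\le\sum_i\sum_y\Tr\big[\tau_i\big(M_y(M_y^0)^{-1}M_y-M_y\big)\big]=\frac1d\sum_i\sum_y\Tr\big[\tau_iH_y^\dagger\Delta Q_y\Delta H_y\big].
\]
Here $Q_y$ projects onto the range of $H_y$, so $\Tr Q_y\le2^s$. The term linear in $\Delta$ vanishes because $\Tr\Delta=0$.

The law of $\Delta$ is unitarily invariant and $|\theta^*|\le|\theta|$. Thus $\E[\theta^*\theta^{*\mathsf T}]$ is a multiple of the identity, at most $\beta^2I_m$. Consequently
\[
\E\,\Delta Q_y\Delta\preceq\beta^2\sum_PPQ_yP\preceq\beta^2d\,2^sI.
\]
We conclude that $m/32\le I(\theta;\by)\le\E\,\mathrm{KL}(p_\theta\|p_0)\le T\beta^2d\,2^s$, which is the first bound.

\paragraph{The remaining bounds.}
In case (a), let $\by_{-i}$ omit the outcome of station $i$, and put $q=n+s$. In case (b), let $\by_{-i}$ omit the outputs in the forward light cone of copy $i$, and put $q=n2^D$. Two properties hold in both cases:
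\begin{itemize}
\item[(i)] The measurement operators of $\by_{-i}$ act as the identity on copy $i$.
\item[(ii)] $I(\theta;\by\mid\by_{-i})\le q$.
\end{itemize}
In case (a), property (ii) is Holevo's bound, since given $\by_{-i}$ the last outcome comes from a fixed measurement on $q$ qubits. In case (b), at most $q$ bits were omitted.

\begin{fact}[I-MMSE identity~\cite{gsv}]\label{fact:immse}
Let $\theta$ be a random vector with finite second moment. Let $z_\lambda=\sqrt\lambda\,\theta+G$, with $G$ an independent standard Gaussian. Then
\[
I(\theta;z_{\lambda_0})=\frac12\int_0^{\lambda_0}\E\big|\theta-\E[\theta\mid z_\lambda]\big|^2\,\mathrm d\lambda.
\]
\end{fact}

Take $\lambda\le\lambda_0=(32\beta)^{-2}$, and define $\hat\theta=\E[\theta\mid\by,z_\lambda]$ and $\hat\theta_i=\E[\theta\mid\by_{-i},z_\lambda]$. Apply Fact~\ref{fact:immse} conditionally on $\by_{-i}$ and on $\by$, and subtract. Orthogonality of conditional expectations and the chain rule give
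\begin{equation}\label{eq:loo}
\int_0^{\lambda_0}\E|\hat\theta-\hat\theta_i|^2\,\mathrm d\lambda=2\big[I(\theta;\by\mid\by_{-i})-I(\theta;\by\mid\by_{-i},z_{\lambda_0})\big]\le2q .
\end{equation}

Contract the measurement operator of $\by$ with the ancilla state and with $\rho_\theta$ on every copy except $i$. This leaves a $d\times d$ matrix $F_i\succeq0$ with $p_\theta(\by)=\Tr(F_i\rho_\theta)\ge\Tr(F_i)/(2d)$. The vector $v_i=(\Tr(F_iP)/d)_P$ therefore satisfies
\[
|v_i|\le\Tr(F_i)/\sqrt d\le2\sqrt d\,p_\theta(\by).
\]
By (i), $v_i$ sums to zero over all $\by$ with a given $\by_{-i}$. The product rule gives $\nabla_\theta p_\theta(\by)=\mathsf J^{\mathsf T}\sum_iv_i$, where $\mathsf J$ is the Jacobian of $\theta\mapsto\theta^*$. This map is 1-Lipschitz, so $\mathsf J$ exists almost everywhere and has norm at most one.

Now integrate by parts in $\theta$ in the joint density of $(\theta,\by,z_\lambda)$:
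\[
\frac{\E|\hat\theta|^2}{\beta^2}=\frac{\E\langle\hat\theta,\theta\rangle}{\beta^2}=\sum_i\E_{\theta,z_\lambda}\sum_{\by}\langle\hat\theta,\mathsf J^{\mathsf T}v_i\rangle+\sqrt\lambda\,\E\langle\hat\theta,G\rangle .
\]
The left side is at least $m/16$ by Eq.~\eqref{eq:progress}. The last term is at most $\sqrt\lambda\,\beta m\le m/32$. In the $i$th summand we may replace $\hat\theta$ by $\hat\theta-\hat\theta_i$, because $v_i$ sums to zero. Hence
\[
\frac m{32}\le2\sqrt d\sum_i\E|\hat\theta-\hat\theta_i| .
\]
Average over $\lambda\in[0,\lambda_0]$ and use Eq.~\eqref{eq:loo} with Cauchy--Schwarz. This gives $m/32\le64\,T\beta\sqrt{2dq}$, that is, $T=\Omega(d^{5/2}/(\epsilon\sqrt q))$.\qed

\section{Depth and runtime analyses}\label{app:depth}
\paragraph{Encoding.}
We store a state of $\cF_{2k+2}$ as a photon number $N$ and a symmetric wavefunction on the first $N$ of $2k+2$ slots. Each slot holds a species bit ($a$ or $b$), a row and a column. Thus
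\[
s=(2k+2)(1+n+\log g)+\cO(1)=\cO(n).
\]
The station supplies one more empty slot. We describe the circuit for fixed $N$. The constantly many cases are run in sequence, with their control bits distributed by CNOT trees.

\paragraph{Photon addition.}
Let $E$ move the copy into the row of slot $N+1$, set its species to $a$, and maximally entangle its column with the output register $\mathbb C^g$. Then $A^\dagger=\sqrt{g(N+1)}\,\mathrm{Sym}_{N+1}E$, where $\mathrm{Sym}_{N+1}$ averages over permutations of the slots. Also $EJ=J'E$, where $J'$ is the sum, over slots $i\le N$ of species $a$, of the swap of rows $i$ and $N+1$. Therefore $V=QE$ on symmetric inputs, with
\[
Q=\sqrt{N+1}\,\mathrm{Sym}_{N+1}(1+J'/g)^{-1/2}.
\]
By the binomial series, $Q$ is a linear combination of elements of the group generated by slot permutations, row permutations and Pauli $Z$ gates on the species bits. This group has constant order, and the coefficients have total modulus at most $2\sqrt{N+1}$.

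Expanding the symmetrizer over cosets gives $(N+1)E^\dagger\mathrm{Sym}_{N+1}E=(1+J/g)\,\mathrm{Sym}_N$. Hence $(QE)^\dagger QE=\mathrm{Sym}_N$.

We use a linear combination of unitaries followed by oblivious amplitude amplification~\cite{bccks}. With $\cO(1)$ control qubits, we obtain a unitary whose success block is $\sin(\vartheta)\,QE$. Here $\vartheta=\pi/(4R+2)$ for a sufficiently large constant integer $R$, common to all $N$. Every symmetric input is a right singular vector of this block with singular value $\sin\vartheta$. Each round of amplification therefore rotates it by $2\vartheta$ within a fixed plane, and $R$ rounds implement $V$ exactly. Each controlled group element and each reflection has size $\cO(n)$ and depth $\cO(\log n)$.

\paragraph{Readout.}
The following steps implement $\iota_0$ on states without repeated labels.
\begin{enumerate}
\item In each occupied slot, map species $a$ to $(\ket0-\mathrm i\ket1)/\sqrt2$ and species $b$ to $(\ket0+\mathrm i\ket1)/\sqrt2$. Append $\log L-1$ qubits in $\ket+$. This realizes Eq.~\eqref{eq:embed}.
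\item Sort the labels reversibly. By symmetry, the register holding the sorting permutation is unentangled and in the uniform superposition. Reset it with a circuit of constant size.
\item For the set $U$ of labels, compute $h(U)=\bigoplus_{\mu\in U}h(\mu)$ into the seed register.
\item Recompute the sorted list and its length from $h(U)$, and use them to erase the originals.
\item Apply Hadamard gates to the seed register, which gives $\prod_{\mu\in U}e_\mu\,\Omega$.
\end{enumerate}

It remains to give the decoder in step 4. For each set $\mathcal I$ of $\kappa$ bit positions and each pattern on $\mathcal I$, compute the parity of the number of labels in $U$ with that pattern, and the XOR of those labels. Both are linear functions of $h(U)$, since they involve monomials of degree at most $\kappa+1$. The XORs with odd parity form a candidate set.

Some $\mathcal I$ separates all labels of $U$, and its candidate is $U$. Conversely, by linear independence, any candidate of size at most $\kappa$ with the correct value of $h$ equals $U$. We test all candidates in parallel and sort the first one that passes.

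These computations consist of a constant number of stages of comparisons, ANDs and XORs on $\mathrm{polylog}(\Lambda)$ bits. With copying trees and uncomputation, they have size $\mathrm{polylog}(\Lambda)$ and depth $\cO(\log\log\Lambda)$. By Eq.~\eqref{eq:collision}, the circuit implements $\iota$ to operator-norm error $\cO(L^{-1/2})$.

\paragraph{Classical runtime.}
Evaluating Eq.~\eqref{eq:Z} takes $dgL\,\mathrm{polylog}(\Lambda)$ operations per copy. Forming and diagonalizing $Y$ also takes time polynomial in $\Lambda$. A closest density matrix can be chosen in the same eigenbasis, because dephasing contracts the trace norm. It is obtained by setting negative eigenvalues to zero and normalizing, or by taking $I/d$ if none is positive. The total time is polynomial in $d/\epsilon$ and $\log(1/\delta)$, which completes the proof of Theorem~\ref{thm:upper}.

\end{document}
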